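\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}[cor]{Proposition}

\def\PP{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\title{Gumbel last passage percolation by one change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comets observed, and Corwin recorded, that last passage times with i.i.d.\ Gumbel edge weights have the same joint law as the free energies of the log-gamma polymer with parameter $\gamma=1$. We prove this by a single volume-preserving substitution, which treats the corner, the boundary and the bulk together and makes the two fields equal almost surely. The same substitution covers $0<\gamma<1$, for a suitable dependent law of the two edge weights entering a vertex. No law of this pair, used independently at all vertices, works for $\gamma>1$.
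\end{abstract}

\section{Main result}

Shears preserve volume. That is, if $f\geq 0$ is a measurable function on $\R^N$ and each $c_k$ is a measurable real function of $u_1,\ldots,u_{k-1}$ alone, then
\begin{equation}\label{eq:shear}
\int_{\R^N} f(u_1-c_1,\ldots,u_N-c_N)\,du=\int_{\R^N} f(u)\,du .
\end{equation}
(Integrate in the order $u_N,\ldots,u_1$; each shift is constant when its turn comes.) We will deduce the Comets--Corwin identity \cite[Theorem 1]{Cor} from one use of \eqref{eq:shear}.

Both models live on the sites $x\in\Z_{\geq1}^2$. Write $e_1=(1,0)$ and $e_2=(0,1)$. For \emph{Gumbel last passage percolation}, let all the variables $A_x,B_x$ be independent and exponential of rate $1$, so that $U_x=-\log A_x$ and $V_x=-\log B_x$ are independent Gumbel variables. The passage times solve
\begin{equation}\label{eq:T}
T_x=\max\big(T_{x-e_1}+U_x,\;T_{x-e_2}+V_x\big),
\end{equation}
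with $T_{0,1}=0$ and $T=-\infty$ at all other points of the coordinate axes. Thus $T_{1,1}=U_{1,1}$ is the Gumbel corner weight of \cite{Cor}, and $T_x$ is this weight plus the largest sum of edge weights along an up-right path from $(1,1)$ to $x$.

The \emph{partition function} of an array of positive weights $(w_x)$ is the solution of
\begin{equation}\label{eq:Z}
Z_x=\big(Z_{x-e_1}+Z_{x-e_2}\big)\,w_x,
\end{equation}
with $Z_{0,1}=1$ and $Z=0$ at all other points of the axes. The \emph{log-gamma polymer} \cite{Sep} with parameter $\gamma>0$ is the case in which the $1/w_x$ are i.i.d.\ gamma variables of shape $\gamma$ and scale $1$. For $\gamma=1$ they are exponential of rate $1$.

The field $e^T$ is the partition function of exactly one array. By \eqref{eq:Z}, that array is
\begin{equation}\label{eq:w}
w_x=\frac{e^{T_x}}{e^{T_{x-e_1}}+e^{T_{x-e_2}}}.
\end{equation}
It remains only to find its law.

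\begin{theorem}\label{thm:main}
For Gumbel last passage percolation, the variables $1/w_x$ given by \eqref{eq:w} are i.i.d.\ exponential of rate $1$. Hence $T$ is almost surely the free energy of a log-gamma polymer with $\gamma=1$. In particular, if $Z$ is the partition function of that model, then
\begin{equation}\label{eq:main}
\big(T_{m,n}\big)_{m,n\geq1}\stackrel{(d)}{=}\big(\log Z_{m,n}\big)_{m,n\geq1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $p_x=e^{T_{x-e_1}}/(e^{T_{x-e_1}}+e^{T_{x-e_2}})\in[0,1]$, so that \eqref{eq:T} reads
\[
w_x=\max\big(p_x/A_x,\;(1-p_x)/B_x\big).
\]
Fix a square $\Lambda=\{1,\ldots,L\}^2$ and numbers $s_x>0$. Then $1/w_x>s_x$ exactly when both
\[
A'_x=A_x-s_xp_x\qquad\text{and}\qquad B'_x=B_x-s_x(1-p_x)
\]
are positive. In lexicographic order, $p_x$ depends only on the coordinates $A_y,B_y$ at earlier sites $y$ (set $p_x=0$ if one of these is not positive). So $(A,B)\mapsto(A',B')$ is a shear of $\R^{2|\Lambda|}$. Since $A_x+B_x=A'_x+B'_x+s_x$, \eqref{eq:shear} gives
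\begin{equation}\label{eq:key}
\begin{aligned}
\PP\big(1/w_x>s_x\text{ for all }x\in\Lambda\big)
&=\int_{\{A',B'>0\}}\ \prod_{x\in\Lambda}e^{-(A'_x+B'_x+s_x)}\,dA\,dB\\
&=\prod_{x\in\Lambda}\int_0^\infty\!\!\int_0^\infty e^{-(a+b+s_x)}\,da\,db
=\prod_{x\in\Lambda}e^{-s_x}.
\end{aligned}
\end{equation}
This is the joint survival function of independent rate $1$ exponentials.
\end{proof}

Asymptotics now transfer as they do in \cite{Cor}. Let $\Psi$ be the digamma function. Barraquand, Corwin and Dimitrov \cite[Theorem 1.2]{BCD} proved that for every $\gamma>0$,
\[
\frac{\log Z_{n,n}+2\Psi(\gamma/2)\,n}{(-\Psi''(\gamma/2)\,n)^{1/3}}
\]
converges in law to the GUE Tracy--Widom distribution as $n\to\infty$. Taking $\gamma=1$ recovers \cite[Corollary 1.1]{Cor}.

\begin{cor}
For Gumbel last passage percolation, $\big(T_{n,n}+2\Psi(1/2)\,n\big)/(-\Psi''(1/2)\,n)^{1/3}$ converges in law to the GUE Tracy--Widom distribution as $n\to\infty$.
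\end{cor}

\section{Discussion}

The identity \eqref{eq:main} is due to Comets, and the only earlier proof we know is in Corwin's note \cite{Cor}. That proof first matches the models on the boundary. It then runs an induction over Young diagrams. At each step it turns the equality in law obtained so far into a coupling, and adds a box using the law of a minimum of independent exponentials. The integral \eqref{eq:key} replaces all of these steps. Boundary sites are just sites where $p_x$ is $0$ or $1$, and the only coupling is the formula \eqref{eq:w}.

The normalization \eqref{eq:w} has an earlier source. Brunet and Derrida \cite[(14)--(18)]{BD} used its analogue to solve a mean-field Gumbel model. Comets, Quastel and Ram\'irez \cite[Theorem 3.1 and Proposition 4.1]{CQR} proved that the normalized variables of that model are i.i.d. They condition on the past, apply the law of the minimum, and use conditional independence within each time step. What we add is the substitution, which gives the whole joint law directly, with no conditional distributions.

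These earlier arguments are short, so the saving is in steps rather than pages. They are also related to ours: an ordering of the sites is still needed to recognize the shear, and at a single site \eqref{eq:key} is the lack of memory of the exponential law. The substitution does show how little is being used. The independence of $A_x$ and $B_x$ plays no separate role. All that matters is that their joint density is a function of $A_x+B_x$.

This bears on the closing question of \cite{Cor}, which asks for last passage models matching the polymer when $\gamma\neq1$. Let $\bar F$ be the survival function of the gamma law of shape $\gamma$ and scale $1$, and put
\[
h(s)=\bar F''(s)=\frac{(1-\gamma+s)\,s^{\gamma-2}e^{-s}}{\Gamma(\gamma)},\qquad s>0.
\]
Then $h\geq0$ on $(0,\infty)$ exactly when $\gamma\leq1$. In that case
\begin{equation}\label{eq:h}
\int_0^\infty\!\!\int_0^\infty h(a+b+s)\,da\,db=\bar F(s),\qquad s\geq0,
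\end{equation}
so $h(a+b)$ is a probability density on $(0,\infty)^2$. Laws of this form are known as Schur-constant \cite{CS} or $\ell_1$-norm symmetric, and the convexity condition on $\bar F$ is classical; see \cite[Propositions 2.1 and 2.2]{MN}. The following result is not needed for Theorem \ref{thm:main}.

\begin{prop}\label{prop:gamma}
Let $\gamma>0$. Let the pairs $(U_x,V_x)$ be i.i.d.\ copies of an arbitrary random vector $(U,V)\in\R^2$, and define $T$ by \eqref{eq:T}, with the same boundary values. Then \eqref{eq:main} holds for the log-gamma polymer with parameter $\gamma$ if and only if $\gamma\leq1$ and $(A,B)=(e^{-U},e^{-V})$ has density $h(a+b)$ on $(0,\infty)^2$.
\end{prop}

\begin{proof}
For sufficiency, replace the function $e^{-s}$ by $h(s)$ in the two integrands of \eqref{eq:key}. By \eqref{eq:h} the result is $\prod_x\bar F(s_x)$, so the $1/w_x$ are i.i.d.\ gamma variables of shape $\gamma$.

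Conversely, suppose \eqref{eq:main} holds. Formula \eqref{eq:w} applied to $\log Z$ returns the polymer weights, so the $1/w_x$ are i.i.d.\ with survival function $\bar F$. Therefore $p_{2,2}=w_{1,2}/(w_{1,2}+w_{2,1})$ has a positive density on $(0,1)$ and is independent of $w_{2,2}$. By construction it is also independent of $(A_{2,2},B_{2,2})$. Conditioning the event $\{1/w_{2,2}>s\}$ on $p_{2,2}=p$ gives
\[
\PP\big(A>sp,\ B>s(1-p)\big)=\bar F(s)
\]
for each $s>0$ and almost every $p\in(0,1)$. Hence
\begin{equation}\label{eq:surv}
\PP(A>a,\ B>b)=\bar F(a+b)
\end{equation}
for almost all $a,b>0$. The left side is monotone and the right side is continuous, so this holds for all $a,b>0$. The probability that $(A,B)$ lies in $(a,a+\varepsilon]^2$ is then
\[
\bar F(2a)-2\bar F(2a+\varepsilon)+\bar F(2a+2\varepsilon)\geq0 .
\]
Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ gives $h(2a)\geq0$ for all $a>0$, so $\gamma\leq1$. Finally, \eqref{eq:h} and \eqref{eq:surv} identify the density of $(A,B)$ as $h(a+b)$.
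\end{proof}

Proposition \ref{prop:gamma} concerns only the recursion \eqref{eq:T} with i.i.d.\ pairs of weights. It leaves open whether some other zero temperature model matches the polymer for $\gamma>1$.

\end{document}
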